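\documentclass[preprint, authoryear, times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Rates of convergence for the conditional covariance eigenvalue in transformation models with Gaussian predictors of unknown covariance}
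\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\X\in\R^p$ be a centered Gaussian vector with an unknown, well-conditioned covariance. Let $Y=\varphi(\nu^\top\X+\varepsilon)$, where the monotone link $\varphi$ is unknown and the noise has a known regular density. We estimate the signal variance $\V(\nu^\top\X)$, assumed to lie in a compact interval of $(0,\infty)$, without sparsity or banding. It determines the nonzero eigenvalue of the standardized matrix $\Cov(\E[\X\vert Y])$. For every non-Gaussian noise, the minimax quadratic risk has order $\min\{1,n^{-1}(1+p/n)^J\}$ with $J\in\{1,2,3\}$. For a response with finitely many values, this holds with given class probabilities and away from isolated values of the signal variance. A continuous response has $J=1$, as if the covariance were known. Logistic regression has $J=3$, so the rate is parametric when $p=O(n)$ and uniform consistency is possible exactly when $p=o(n^{4/3})$. For Gaussian noise, uniform consistency fails once $p\geq n^{1+c}$ for some $c>0$. We find the exact limit of the minimax relative error when $p$ lies strictly between two consecutive orders $n^{1+1/d}$, $d=1,2,\dots$
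\end{abstract}

\end{frontmatter}

\section{Introduction}

Regression studies how an output $Y\in\R$ depends on inputs $\X\in\R^p$. When there are more inputs than observations, the regression function is out of reach without further structure. One can still ask how strong the dependence is.

A common framework is the transformation model
\begin{equation}\label{eq:model}
Y=\varphi(\nu^\top\X+\varepsilon),
\end{equation}
where $\varphi$ is an unknown nondecreasing function and $\varepsilon$ is independent of $\X$ with a known law. Extreme value noise gives the proportional hazards model. Logistic noise gives the proportional odds model and logistic regression. Gaussian noise gives the linear and probit models. We take $\X\sim N(0,\Gamma)$ throughout.

The sliced inverse regression of \citet{li} analyzes such models through the matrix $\Sigma=\Cov(\E[\X\vert Y])$. Under \eqref{eq:model},
\begin{equation}\label{eq:sigma}
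\Sigma=\frac{\lambda}{\theta}\,\Gamma\nu\nu^\top\Gamma,\qquad
\theta=\nu^\top\Gamma\nu,\qquad
\lambda=\frac{\V(\E[\nu^\top\X\vert Y])}{\theta}.
\end{equation}
The number $\lambda$ is the only nonzero eigenvalue of $\Gamma^{-1}\Sigma$. The signal variance $\theta$ determines it once the class probabilities of $Y$, if any, are given. The parameter $\theta$ also calibrates inference in high-dimensional logistic regression \citep{sur}.

\citet{zhu} estimated $\Sigma$ with kernels. \citet{lms} studied when the unknown density of $Y$ leaves the rate of that estimator unchanged, and they handled $p\gg n$ by banding. \citet{lin} showed that the ordinary sliced estimate of the direction is consistent only if $p/n\to0$. In high dimension, a second nuisance parameter appears. The standardization uses $\Gamma^{-1}$, and the sample covariance is singular when $p>n$.

This difficulty has mostly been studied in the linear model. If $\Gamma$ is known, the explained variance can be estimated with quadratic risk $n^{-1}(1+p/n)$ \citep{dicker}. If it is unknown, consistency can fail as soon as $p\geq n^{1+c}$ \citep{vg}. For well-conditioned $\Gamma$, \citet{kv} reached accuracy $\epsilon$ with about $p^{1-1/\log(1/\epsilon)}$ observations and proved a lower bound of the same form. They obtained an upper bound of this form for logistic regression too. For generalized linear models with $p$ proportional to $n$, \citet{clm} built root-$n$ estimators when $\Gamma$ is known or the sample covariance is invertible. \citet{saw23} avoid $\Gamma$ by using moments of $Y$. This requires a known asymmetric link, which excludes logistic regression.

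Our aim is to find the exact cost of not knowing $\Gamma$. We assume that $\Gamma$ is well conditioned, that $\theta$ stays in a compact interval of $(0,\infty)$, and that the noise density is regular. We show that the obstruction found in the linear model occurs for Gaussian noise only. For every other noise, $\theta$ can be estimated at the parametric rate whenever $p=O(n)$, and the minimax risk has order
\[
\min\Big\{1,\ \frac1n\Big(1+\frac pn\Big)^J\Big\},\qquad J\in\{1,2,3\}.
\]
For a discrete response, the class probabilities are given and the matching upper bound may exclude isolated values of $\theta$. No value is excluded for a continuous response, where $J=1$, or for logistic noise. In logistic regression, a small accuracy $\epsilon$ takes $n\asymp\epsilon^{-2}+p^{3/4}\epsilon^{-1/2}$ observations, so the power of $p$ no longer depends on $\epsilon$. For Gaussian noise, we sharpen the bounds of \citet{kv} to an exact limit.

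The estimator rests on one observation. An unknown $\Gamma$ hides the scale of the inverse regression curve but leaves its shape visible, and the shape determines $\theta$ unless the noise is Gaussian. This parallels the identifiability theorems for errors in variables of \citet{reiersol} and, in the logistic case, \citet{kuch}. \citet{saw24} treated an estimated high-dimensional index as a regressor measured with error.

The lower bounds hide a change of $\theta$ at the far end of a tridiagonal block of $\Gamma$. They use the classical link between such matrices and moment problems \citep{gm}. They also use leave-one-out and overlap arguments of the kind developed for spin glasses \citep{tal,barbier}, and a symmetrization related to the stability of bagging \citep{sbw}.

Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:assump} lists the assumptions. Section~\ref{sec:nongauss} gives the rates for non-Gaussian noise, and Section~\ref{sec:gauss} treats Gaussian noise. Section~\ref{sec:ts} applies the estimator to records of time series, and Section~\ref{sec:concl} concludes. The proofs are in Section~\ref{sec:app}.

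\section{Methodology for estimation without standardizing the predictors}\label{sec:method}

Let $(\X_k,Y_k)$, $k=1,\dots,n$, be independent copies of $(\X,Y)$. Set
\[
Z=\nu^\top\X,\qquad S=Z+\varepsilon,\qquad A=\Gamma\nu .
\]
The law of $S$ depends on the unknowns only through $\theta$. Denote its distribution function by $F_\theta$ and its density by $f_\theta$. For $0<u<1$, put
\[
\ell_\theta=\log f_\theta,\qquad x_\theta(u)=F_\theta^{-1}(u),\qquad q_\theta(u)=f_\theta(x_\theta(u)).
\]
Primes and superscripts $(j)$ on $F_\theta$, $f_\theta$ and $\ell_\theta$ are derivatives in $x$.

Let $\cU$ be the set of values in $(0,1)$ taken by the distribution function $F_Y$ of $Y$. If $F_Y(y)=u$, then $\{Y\leq y\}=\{S\leq x_\theta(u)\}$ almost surely.

Let $\X'$ be an independent copy of $\X$ and let $\mathrm i=\sqrt{-1}$. Tilting the law of $\X$ by $e^{\xi^\top\X}$ shifts $Z$ by $\xi^\top A$. Therefore,
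\begin{equation}\label{eq:tilt}
\E\big[\ind\{S\leq x\}\,e^{\xi^\top(\X+\mathrm i\X')}\big]=F_\theta(x-\xi^\top A),\qquad \xi\in\R^p .
\end{equation}
Differentiating at $\xi=0$ in the directions $\xi_1,\dots,\xi_j\in\R^p$ gives
\begin{equation}\label{eq:wick}
\E\Big[\ind\{S\leq x\}\prod_{l=1}^j\xi_l^\top(\X+\mathrm i\X')\Big]=(-1)^jF_\theta^{(j)}(x)\prod_{l=1}^j\xi_l^\top A .
\end{equation}
The factors $\xi_l^\top A$ are unknown, but they cancel in suitable ratios. Fix a level $u_*\in\cU$ and define the \emph{shape coefficients}
\begin{equation}\label{eq:rho}
\rho_j(u,\theta)=\frac{F_\theta^{(j)}(x_\theta(u))}{q_\theta(u_*)^j},\qquad j\geq1 .
\end{equation}
These are known functions of $\theta$.

Choose an integer $j_0\geq1$ and a finite set $\cU'\subset\cU$ containing $u_*$. Split the sample into $j_0+3$ blocks of size $n'=\lfloor n/(j_0+3)\rfloor$. If $n'=0$, we return any admissible value of $\theta$.

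The first block gives an empirical distribution function $\hat F_Y$. For $u\in\cU'$, let $\hat y_u$ minimize $\vert\hat F_Y(y)-u\vert$. Each of the next $j_0$ blocks gives a slice vector
\[
\hat A_l=-\frac1{n'}\sum_{k\text{ in the block}}\ind\{Y_k\leq\hat y_{u_*}\}\,\X_k,\qquad l=1,\dots,j_0 .
\]
We pair each observation $(\X_k,Y_k)$ of the next block with a predictor $\X_k'$ of the last block, and we set
\[
\hat M_j(u)=\frac{(-1)^j}{n'}\sum_k\ind\{Y_k\leq\hat y_u\}\operatorname{Re}\prod_{l=1}^j\hat A_l^\top(\X_k+\mathrm i\X_k').
\]
By \eqref{eq:wick}, this estimates
\[
M_j(u)=F_\theta^{(j)}(x_\theta(u))\,\big(q_\theta(u_*)\vert A\vert^2\big)^j,
\]
and $M_j(u)/M_1(u_*)^j=\rho_j(u,\theta)$. Given the parameter interval $\Theta$, the estimator is
\begin{equation}\label{eq:est}
\hat\theta\in\operatorname*{argmin}_{\vartheta\in\Theta}\ \max_{u\in\cU',\,j\leq j_0}\Big\vert\frac{\hat M_j(u)}{\hat M_1(u_*)^j}-\rho_j(u,\vartheta)\Big\vert ,
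\end{equation}
where a ratio with zero denominator is read as $0$. The statistics $\hat M_j(u)$ cost one sort and $O(np)$ operations. No $p\times p$ matrix is formed.

\section{Main theoretical results}

\subsection{Assumptions}\label{sec:assump}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$. They may depend on the objects $f$, $\kappa$, $\Theta$ and $\cU$ fixed below. We always take $n\geq1$ and $p\geq2$.

\begin{assumption}\label{ass:noise}
The noise has a known, positive, continuously differentiable density $f$, and $f'(\varepsilon)/f(\varepsilon)$ has moments of every order.
\end{assumption}

The Gaussian, logistic, Student and extreme value laws satisfy this condition.

\begin{assumption}\label{ass:x}
We have $\X\sim N(0,\Gamma)$, and the eigenvalues of $\Gamma$ lie in $[1/\kappa,1]$ for a fixed $\kappa>1$. The signal variance lies in $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$.
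\end{assumption}

\begin{assumption}\label{ass:link}
The link $\varphi$ is nondecreasing and the set $\cU$ is given. Either $\cU=(0,1)$, or $\cU$ is finite and nonempty.
\end{assumption}

In the first case, $\varphi$ is an arbitrary strictly increasing function and we call the response continuous. In the second, $Y$ has $\vert\cU\vert+1$ ordered classes with given probabilities and unknown thresholds.

Denote by $\mathcal F$ the class of all $(\varphi,\nu,\Gamma)$ satisfying Assumptions~\ref{ass:x} and~\ref{ass:link}. Write
\[
\mathcal R_{n,p}=\inf_{\tilde\theta}\sup_{\mathcal F}\E[(\tilde\theta-\theta)^2],\qquad
r_j(n,p)=\min\Big\{1,\ \frac1n\Big(1+\frac pn\Big)^j\Big\},
\]
where the infimum runs over all estimators.

\begin{defn}
The \emph{order} $J$ of $(f,\cU)$ is the smallest $j$ such that $\rho_j(u,\cdot)$ is nonconstant on $(0,\infty)$ for some $u\in\cU$. If there is no such $j$, then $J=\infty$.
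\end{defn}

The order does not depend on $u_*$. Indeed, $J>1$ means that all ratios $q_\theta(u)/q_\theta(u')$ with $u,u'\in\cU$ are constant in $\theta$.

\begin{defn}
The pair $(\cU',j_0)$ is \emph{separating} if, for all $\theta,\theta'\in\Theta$,
\[
\vert\theta-\theta'\vert\leq C\max_{u\in\cU',\,j\leq j_0}\vert\rho_j(u,\theta)-\rho_j(u,\theta')\vert .
\]
\end{defn}

\subsection{Rate of convergence for non-Gaussian noise}\label{sec:nongauss}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:noise}--\ref{ass:link} hold and that $\varepsilon$ is not Gaussian. Then $J\in\{1,2,3\}$. There is a set $\mathcal E$, depending on $(f,\cU)$ and without accumulation points in $(0,\infty)$, such that
\begin{align}
\mathcal R_{n,p}&\geq c\,r_J(n,p)\quad\text{for every }\Theta,\label{eq:lower}\\
\mathcal R_{n,p}&\leq C\,r_J(n,p)\quad\text{if }\Theta\cap\mathcal E=\emptyset .\label{eq:upper}
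\end{align}
Moreover,
\begin{itemize}
\item if the response is continuous, then $J=1$ and $\mathcal E=\emptyset$;
\item if the noise is logistic, then $\mathcal E=\emptyset$. In this case $J=3$ when $\cU=\{1/2\}$, $J=2$ when $\cU\subset\{u,1-u\}$ for some $u\neq1/2$, and $J=1$ otherwise;
\item for every $\Theta$ there is a finite $j_0$ with $\mathcal R_{n,p}\leq Cr_{j_0}(n,p)$. Hence $\mathcal R_{n,p}\asymp1/n$ whenever $p=O(n)$.
\end{itemize}
The estimator \eqref{eq:est} attains the upper bounds. The same bounds hold for estimating $\chi(\theta)$, for any $C^1$ function $\chi$ that is nonconstant on $\Theta$.
\end{thm}

The proof is in the Appendix. The rate has an elbow at $p\asymp n$, and uniform consistency holds exactly when $p=o(n^{1+1/J})$, provided $\Theta\cap\mathcal E=\emptyset$. Table~\ref{tab} gives examples.

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
Model & $J$ & Consistency range\\
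\midrule
Proportional hazards or odds, continuous and uncensored & 1 & $p=o(n^2)$\\
Logistic regression, fixed unequal class probabilities & 2 & $p=o(n^{3/2})$\\
Logistic regression, equal class probabilities & 3 & $p=o(n^{4/3})$\\
\bottomrule
\end{tabular}
\caption{Estimation of $\theta$ over $\mathcal F$, with $\Gamma$ unknown.}\label{tab}
\end{table}

\begin{rem}
The theorem applies to the eigenvalue $\lambda$ when $\cU$ is finite or $f$ is log-concave. Suppose first that $\cU=\{u_1<\dots<u_{H-1}\}$. Put $u_0=0$, $u_H=1$ and $q_\theta(0)=q_\theta(1)=0$. By \eqref{eq:wick},
\[
\lambda=\theta\sum_{h=1}^H\frac{(q_\theta(u_h)-q_\theta(u_{h-1}))^2}{u_h-u_{h-1}} .
\]
This function of $\theta$ is analytic and positive. It tends to $0$ with $\theta$, since $q_\theta\leq\int\vert f'\vert$. So it is nonconstant on every interval.

For a continuous response we use Tweedie's formulas
\begin{equation}\label{eq:tweedie}
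\E[Z\vert S]=-\theta\ell_\theta'(S),\qquad \V(Z\vert S)=\theta\big(1+\theta\ell_\theta''(S)\big)>0 .
\end{equation}
They give $\lambda=\theta\,\E[\ell'_\theta(S)^2]$. The Fisher information $\E[\ell'_\theta(S)^2]$ is smooth in $\theta>0$, with derivative $-\E[\ell_\theta''(S)^2]$ \citep{guo}. Thus $d\lambda/d\theta=-\E[\ell''_\theta(S)(1+\theta\ell''_\theta(S))]$, which is positive for log-concave $f$.
\end{rem}

\begin{rem}\label{rem:known}
If $\Gamma$ is known, the minimax risk has order $r_1(n,p)$ for every noise in Assumption~\ref{ass:noise}, Gaussian or not, and for every $\Theta$. We check this in the Appendix. So ignorance of $\Gamma$ leaves the rate unchanged for a continuous response with non-Gaussian noise. It slows the rate for $n\ll p\ll n^2$ whenever $J\geq2$.
\end{rem}

In logistic regression the class probabilities need not be given.

\begin{cor}\label{cor:logit}
Suppose that Assumption~\ref{ass:x} holds and that $Y\in\{0,1\}$ satisfies
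\[
\P(Y=1\vert\X)=\big(1+e^{-b-\nu^\top\X}\big)^{-1},\qquad\vert b\vert\leq b_0,
\]
with $b$, $\nu$, $\Gamma$ unknown and $b_0\geq0$ fixed. Then the minimax quadratic risk for $\theta$ has order $r_3(n,p)$.
\end{cor}

When $b=0$, the error of the best classifier is $\E[(1+e^{\vert Z\vert})^{-1}]$. This is the quantity estimated by \citet{kv}. It is a smooth, strictly decreasing function of $\theta$, so its minimax risk also has order $r_3(n,p)$.

\subsection{Estimation of the eigenvalue for Gaussian noise}\label{sec:gauss}

Let now $\varepsilon\sim N(0,1)$. Every shape coefficient is constant, so $J=\infty$. The eigenvalue $\lambda$ is a known multiple of the explained variance $\theta/(1+\theta)$. Let $\lambda_-<\lambda_+$ be its values at the ends of $\Theta$, and let $T_d$ be the Chebyshev polynomial of degree $d$.

\begin{thm}\label{thm:gauss}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:link} hold and that $\varepsilon\sim N(0,1)$. Fix an integer $d\geq1$, and let $n,p\to\infty$ with
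\[
n^{1+1/(d+1)}=o(p)\qquad\text{and}\qquad p=o(n^{1+1/d}).
\]
Then
\[
\inf_{\tilde\lambda}\sup_{\mathcal F}\E\Big\vert\frac{\tilde\lambda}\lambda-1\Big\vert\longrightarrow
\min\Bigg\{\frac1{T_d\big(\frac{\kappa+1}{\kappa-1}\big)},\ \frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\Bigg\}.
\]
The lower bound uses only the first condition on $p$.
\end{thm}

The upper bound uses the polynomial approximation method of \citet{kv}. The new part is that neither its thresholds nor its Chebyshev constant can be improved. For a continuous response, the hypotheses in the proof can be realized with $Y=S/\sqrt{1+\theta}$. The same limit therefore holds in the ordinary linear model with $\V(Y)=1$.

\section{Sliced inverse regression for records of time series}\label{sec:ts}

\citet{lms} motivate banding by predictors made of many lags of a series, as in patient monitoring. Consider $n$ independent subjects. For each one, $\X$ stacks $p$ readings of a centered Gaussian series and $Y$ follows \eqref{eq:model}.

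Suppose that the series is stationary, with a spectral density between two positive constants. After rescaling, $\Gamma$ satisfies Assumption~\ref{ass:x}. The upper bounds of Theorem~\ref{thm:main} then apply, with no decay condition on the autocovariances or on $\nu$.

Finely sampled series have ill-conditioned covariances, but the estimator does not need a lower bound on the spectrum. Keep the other assumptions of Theorem~\ref{thm:main}, and replace the eigenvalue condition by $\Vert\Gamma\Vert\leq1$ and $\vert\Gamma\nu\vert\geq c_0>0$. For a separating pair, Lemma~\ref{lem:var} gives
\[
\E[(\hat\theta-\theta)^2]\leq\frac Cn\Big(1+\frac{\tr\Gamma^2}n\Big)^{j_0}.
\]
For example, let $\X=p^{-1/2}(U(1/p),\dots,U(1))$ for a centered Gaussian process $U$ with variances at most one. Then $\tr\Gamma^2\leq1$, and the risk is $O(1/n)$ for every $p$, as long as $\vert\Gamma\nu\vert\geq c_0$.

These statements concern independent records. They do not cover one trajectory with lagged responses.

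\section{Conclusion}\label{sec:concl}

We determined how an unknown, well-conditioned covariance of Gaussian predictors affects the estimation of the signal variance in a transformation model. With a known non-Gaussian noise, inverse moments of order at most three give the minimax rate, apart from possible isolated parameter values for discrete responses. With Gaussian noise these moments carry no information on the scale, and the relative error is governed by polynomial approximation of $\Gamma^{-1}$.

The method depends on knowing the law of the noise. If that law ranges over a class containing the Gaussian, the lower bound of Theorem~\ref{thm:gauss} applies. The constants must therefore be expected to be large for nearly Gaussian noise, and the logistic law is fairly close to Gaussian. We have not treated non-Gaussian predictors, several indices, or the exact rate at points of $\mathcal E$ when $p\gg n$.

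\section{Appendix}\label{sec:app}

\subsection{Technical lemmas}

The function $F_\theta(x)$ is analytic in $(x,\theta)\in\R\times(0,\infty)$ and entire in $x$. It solves $\partial_\theta F_\theta=F_\theta''/2$. Hence $x_\theta(u)$ and $\rho_j(u,\theta)$ are analytic in $(u,\theta)$, and
\begin{equation}\label{eq:flow}
\partial_\theta x_\theta(u)=-\tfrac12\ell_\theta'(x_\theta(u)),\qquad
\partial_\theta\log q_\theta(u)=\tfrac12\ell_\theta''(x_\theta(u)).
\end{equation}
Call a family of functions on $(0,\infty)$ \emph{faithful} if it separates points and has no common critical point.

\begin{lem}\label{lem:shape}
Suppose that Assumption~\ref{ass:noise} holds and that $\varepsilon$ is not Gaussian.
\begin{description}
\item[$(a)$] The family $\{\rho_j(u_*,\cdot):j\geq1\}$ is faithful.
\item[$(b)$] The functions $\rho_2(u_*,\cdot)$ and $\rho_3(u_*,\cdot)$ are not both constant.
\item[$(c)$] The family $\{\rho_1(u,\cdot):0<u<1\}$ is faithful.
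\item[$(d)$] For logistic noise, the following functions have no critical point: $\rho_1(u,\cdot)$ if $\vert u-\frac12\vert\neq\vert u_*-\frac12\vert$; $\rho_2(u_*,\cdot)$ if $u_*\neq\frac12$; and $\rho_3(u_*,\cdot)$ if $u_*=\frac12$.
\end{description}
\end{lem}

\begin{lem}\label{lem:var}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:link} hold, that $\X\sim N(0,\Gamma)$ with $\Vert\Gamma\Vert\leq1$, and that $\theta\in\Theta$. If $n'\geq1$, then for $u\in\cU'$ and $j\leq j_0$,
\[
\E[(\hat M_j(u)-M_j(u))^2]\leq\frac Cn\Big(1+\frac{\tr\Gamma^2}n\Big)^j .
\]
If $(\cU',j_0)$ is separating and $\vert A\vert\geq c_0>0$, then $\E[(\hat\theta-\theta)^2]$ obeys the same bound with $j=j_0$, for every $n$ and with $C$ depending on $c_0$.
\end{lem}

The last lemma gives all the lower bounds. Let $K\leq p$. Take a symmetric $K\times K$ matrix $\Lambda$ with spectrum in $[1/\kappa,1]$, a number $s>0$, and a $p\times K$ matrix $B$ with orthonormal columns. Define
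\begin{equation}\label{eq:prior}
\Gamma=I_p+B(\Lambda-I_K)B^\top,\qquad\nu=sB\Lambda^{-1}e_1,\qquad\text{so that}\quad\theta=s^2(\Lambda^{-1})_{11}.
\end{equation}
Take $Y=F_\theta(S)$, rounded up to the next element of $\cU\cup\{1\}$ when $\cU$ is finite. The law $\mu$ of $Y$ then depends only on $\cU$, and the model belongs to $\mathcal F$ if $\theta\in\Theta$. Let $\bar P(\Lambda,s)$ be the law of the $n$ observations when $B$ is first drawn uniformly.

\begin{lem}\label{lem:path}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:link} hold. Let $L\geq1$ be an integer and let $K=\lceil L/2\rceil\leq p$. Let $(\Lambda_t,s_t)$, $0\leq t\leq1$, be a $C^1$ path of such pairs with $\Lambda_t$ tridiagonal, and let $\theta_t$ be given by \eqref{eq:prior}. Suppose that the numbers
\[
(\Lambda_t)_{il}\quad(i+l<L),\qquad s_t^j\,F_{\theta_t}^{(j)}(x_{\theta_t}(u))\quad(1\leq j<L,\ u\in\cU)
\]
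do not depend on $t$. Put $\bar P_t=\bar P(\Lambda_t,s_t)$ and $\delta=\max\{n/p,\ p^{-1/(L+1)}\}$. Then the total variation distance satisfies
\[
\TV(\bar P_t,\bar P_0)\leq Ct\sqrt{n\min(1,\delta)^L},
\]
where $C$ depends on the path and on $L$, but not on $n$ or $p$.
\end{lem}

\subsection{Proofs of Theorems and Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:shape}$(b)$ gives $J\leq3$.

\paragraph{Step 1: Upper bounds}
Over $\mathcal F$ we have $\tr\Gamma^2\leq p$ and $\vert A\vert^2\geq\theta_-/\kappa$. The loss is bounded and $\chi$ is Lipschitz on $\Theta$. By Lemma~\ref{lem:var}, it suffices to find separating pairs.

Suppose that $\cU$ is finite. Choose $u\in\cU$ with $\rho_J(u,\cdot)$ nonconstant, and let $\mathcal E$ be the set of critical points of this analytic function. If $\Theta\cap\mathcal E=\emptyset$, the mean value theorem shows that $(\{u,u_*\},J)$ is separating.

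For logistic noise, symmetry gives $\rho_1(1-u_*,\cdot)\equiv1$. It also gives $\rho_2(u_*,\cdot)\equiv0$ when $u_*=1/2$. With Lemma~\ref{lem:shape}$(d)$, this yields the stated values of $J$ and a choice of $u$ with $\mathcal E=\emptyset$.

Next, consider a faithful family. The divided differences $(\rho(\theta)-\rho(\theta'))/(\theta-\theta')$ of its members extend continuously to $\Theta^2$ and have no common zero. By compactness, finitely many of them already have no common zero, and the maximum of their absolute values is bounded below. Lemma~\ref{lem:shape}$(c)$ thus gives a separating pair with $j_0=1$ for a continuous response. Lemma~\ref{lem:shape}$(a)$ gives one with some finite $j_0$ in every case.

\paragraph{Step 2: Lower bound}
Choose $\theta_0$ in the interior of $\Theta$ with $\chi'(\theta_0)\neq0$. Let $K=\lceil J/2\rceil\in\{1,2\}$. Take $\Lambda_0$ with spectrum in $(1/\kappa,1)$, and with a nonzero off-diagonal entry if $K=2$. Define $c_*>0$ by $c_*^2(\Lambda_0^{-1})_{11}=\theta_0q_{\theta_0}(u_*)^2$.

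The derivative of $(\Lambda^{-1})_{11}$ in the entry $\Lambda_{KK}$ is $-(\Lambda^{-1})_{1K}^2$, which is nonzero at $\Lambda_0$. Let $\theta_t=\theta_0+ht$ for a small constant $h>0$. By the implicit function theorem, we can move the entry $\Lambda_{KK}$ alone so that
\[
c_*^2(\Lambda_t^{-1})_{11}=\theta_t\,q_{\theta_t}(u_*)^2,\qquad0\leq t\leq1 .
\]
For small $h$, the spectrum stays in $(1/\kappa,1)$, $\theta_t$ stays in $\Theta$, and $\vert\chi(\theta_t)-\chi(\theta_0)\vert\geq ct$.

Set $s_t=c_*/q_{\theta_t}(u_*)$. This agrees with \eqref{eq:prior}, and
\[
s_t^jF^{(j)}_{\theta_t}(x_{\theta_t}(u))=c_*^j\rho_j(u,\theta_t)
\]
is constant for $j<J$. Since $2K\geq J$, Lemma~\ref{lem:path} applies with $L=J$.

If $\delta=n/p$, then $n\min(1,\delta)^J\leq2^Jn(1+p/n)^{-J}$. Otherwise $n\delta^J\leq p\delta^{J+1}=1$. In both cases $n\min(1,\delta)^J\leq2^J/r_J(n,p)$. Hence $\TV(\bar P_t,\bar P_0)\leq1/2$ for $t=c\,r_J(n,p)^{1/2}$. The target is constant under each of the two priors. Le Cam's two-point inequality bounds the risk below by $c(\chi(\theta_t)-\chi(\theta_0))^2$, which proves \eqref{eq:lower} and its version for $\chi$.
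\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:known}]
After whitening, $\Gamma=I_p$ and $M_1(u_*)=\theta q_\theta(u_*)^2$. By \eqref{eq:flow} and \eqref{eq:tweedie}, the logarithmic derivative of this function is $1/\theta+\ell_\theta''(x_\theta(u_*))>0$. Project $\hat M_1(u_*)$ onto its range over $\Theta$ and invert. Lemma~\ref{lem:var} gives the upper bound. For the lower bound, apply Lemma~\ref{lem:path} with $L=1$, $\Lambda_t=1$ and $s_t=\sqrt{\theta_0+ht}$, and conclude as in Step 2 above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logit}]
The submodel $b=0$ is the case $\cU=\{1/2\}$, which gives the lower bound.

For the upper bound, $u=\P(Y=0)$ lies in a fixed compact interval $\cU_0\subset(0,1)$. Let $\rho(u,\theta)$ be the pair $(\rho_2(u,\theta),\rho_3(u,\theta))$ computed with $u_*=u$. By Lemma~\ref{lem:shape}$(d)$, its divided difference in $\theta$ does not vanish on the compact set $\cU_0\times\Theta^2$. So the separation inequality holds uniformly in $u$. The map $\rho$ is also Lipschitz in $u$.

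Use \eqref{eq:est} with $j_0=3$ and the slice $\{Y=0\}$, and replace $u$ by its empirical frequency projected on $\cU_0$. This adds $O(1/n)$ to the bound in Lemma~\ref{lem:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may replace $\lambda$ by $\eta=\theta/(1+\theta)\in[\eta_-,\eta_+]$. Put $\tau=T_d(\frac{\kappa+1}{\kappa-1})>1$. Define a polynomial $P$ of degree $d-1$ by
\[
1-xP(x)=\frac1\tau\,T_d\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big).
\]
Then $\vert1-xP(x)\vert\leq1/\tau$ on $[1/\kappa,1]$. There are points $x_0<\dots<x_d$ in this interval with $1-x_kP(x_k)=(-1)^k/\tau$.

\paragraph{Step 1: Upper bound}
The constant estimator $2\eta_-\eta_+/(\eta_-+\eta_+)$ attains the second term of the minimum.

For the first term, note that $q_\theta(u_*)=c_1/\sqrt{1+\theta}$ with $c_1$ known. The vector $\bar A=q_\theta(u_*)A$ satisfies $\bar A^\top\Gamma^{-1}\bar A=c_1^2\eta$. Hence
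\[
\big\vert c_1^{-2}\bar A^\top P(\Gamma)\bar A-\eta\big\vert\leq\eta/\tau .
\]
It remains to estimate $\bar A^\top\Gamma^l\bar A$ consistently for $0\leq l\leq d-1$.

Use $d+2$ blocks to form $\hat y_{u_*}$, two slice vectors $\hat A_1,\hat A_2$, and $d-1$ uncentered sample covariances $\hat\Gamma_r$. Condition on the first block. Put $V_0=\hat A_2$ and $V_r=\hat\Gamma_rV_{r-1}$. We have $\vert\E V_r\vert\leq C$ and $\Vert\Cov V_0\Vert\leq C/n$. For fixed vectors, $\V(\xi^\top\hat\Gamma_r\xi')\leq C\vert\xi\vert^2\vert\xi'\vert^2/n$. Thus
\[
\Vert\Cov V_r\Vert\leq\Vert\Cov V_{r-1}\Vert+\frac Cn\E\vert V_{r-1}\vert^2\leq\frac Cn+C\Big(1+\frac pn\Big)\Vert\Cov V_{r-1}\Vert .
\]
One more step of the same kind gives $\V(\hat A_1^\top V_l)\leq Cn^{-1}(1+p/n)^{l+1}$, which tends to $0$.

The conditional mean of $\hat A_1^\top V_l$ is $q_\theta(F_Y(\hat y_{u_*}))^2A^\top\Gamma^lA$. By the first part of the proof of Lemma~\ref{lem:var}, it differs from $\bar A^\top\Gamma^l\bar A$ by $O(n^{-1/2})$ in $L^2$, uniformly over $\mathcal F$.

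\paragraph{Step 2: Lower bound}
The weights $\prod_{l\neq k}(x_k-x_l)^{-1}$ alternate in sign and annihilate the polynomials of degree less than $d$. Normalize their absolute values on the even indices and on the odd indices. This gives probability measures $\omega_0$ and $\omega_1$ with the same moments up to order $d-1$. Since $\int P\,d\omega_0=\int P\,d\omega_1$,
\begin{equation}\label{eq:ratio}
(1-1/\tau)\int x^{-1}d\omega_0=(1+1/\tau)\int x^{-1}d\omega_1 .
\end{equation}

Let $\Lambda_0$ and $\Lambda_1$ be the matrices of multiplication by $x$ in the orthonormal polynomial bases of $\omega_0$ and $\omega_1$. They are tridiagonal, their eigenvalues are the atoms, and $(\Lambda_k^{-1})_{11}=\int x^{-1}d\omega_k$. A diagonal or adjacent entry $(i,l)$ depends only on the moments of order at most $i+l-1$.

Put $L=d+1$ and $K=\lceil L/2\rceil$. The matrix $\Lambda_0$ has size $K$. If $d$ is even, $\Lambda_1$ has size $K-1$, and we append a diagonal block equal to $1$. In both cases, the entries with $i+l<L$ agree.

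Let $\Lambda_t=(1-t)\Lambda_0+t\Lambda_1$ and $\eta_t=c_*^2(\Lambda_t^{-1})_{11}$, where $c_*>0$ is chosen so that $\eta_0=\eta_+$. By \eqref{eq:ratio}, $\eta_1=\eta_+(\tau-1)/(\tau+1)$. The function $\eta_t$ is convex, so $0<\eta_t\leq\eta_+$. Set
\[
\theta_t=\frac{\eta_t}{1-\eta_t},\qquad s_t=c_*\sqrt{1+\theta_t}.
\]
This agrees with \eqref{eq:prior}. With $\Phi$ the standard normal distribution function, $s_t^jF_{\theta_t}^{(j)}(x_{\theta_t}(u))=c_*^j\Phi^{(j)}(\Phi^{-1}(u))$ for every $j$.

We have $n=o(p^{L/(L+1)})$, so Lemma~\ref{lem:path} gives $\sup_t\TV(\bar P_t,\bar P_0)\to0$. Choose $t$ with $\eta_t=\max(\eta_-,\eta_1)$. Every estimator satisfies
\[
\eta_0\vert\tilde\eta/\eta_0-1\vert+\eta_t\vert\tilde\eta/\eta_t-1\vert\geq\eta_0-\eta_t .
\]
Its maximal risk is therefore at least $(1-o(1))(\eta_0-\eta_t)/(\eta_0+\eta_t)$. This ratio is the announced minimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
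Write $q=q_\theta(u_*)$ and $\rho_j=\rho_j(u_*,\theta)$. Consider the entire function
\[
G_\theta(z)=F_\theta\big(x_\theta(u_*)+z/q\big)=u_*+\sum_{j\geq1}\rho_j\frac{z^j}{j!}.
\]

$(a)$ Suppose that $G_\theta=G_{\theta'}$ with $\theta<\theta'$. Then $F_\theta$ and $F_{\theta'}$ differ by an increasing affine map. The characteristic function $\phi$ of $F_\theta$ therefore satisfies
\[
\phi(z)\,e^{-(\theta'-\theta)z^2/2}=\phi(az)\,e^{\mathrm ibz}
\]
for some $a>0$ and $b\in\R$. If $a\leq1$, iteration gives $\vert\phi(a^kz)\vert\leq e^{-(\theta'-\theta)z^2/2}\vert\phi(z)\vert$ for all $k\geq1$. This is impossible, because $\phi$ is continuous and $\phi(0)=1$. So $a>1$. Iterating the identity along $z/a^k$ shows that $\phi$ is the exponential of a quadratic polynomial. Then $\varepsilon$ is Gaussian, a contradiction.

At a common critical point, $\partial_\theta G_\theta\equiv0$. This derivative equals $f_\theta'/2$ plus $f_\theta$ times an affine function. Hence $\ell_\theta'$ is affine, and $\varepsilon$ is again Gaussian.

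$(b)$ The heat equation and \eqref{eq:flow} give
\begin{equation}\label{eq:rec}
\partial_\theta\rho_j=\frac{q^2}2\Big(\rho_{j+2}-\rho_2\rho_{j+1}-j(\rho_3-\rho_2^2)\rho_j\Big).
\end{equation}
If $\rho_2$ and $\rho_3$ are constant, induction shows that every $\rho_j$ is constant. This contradicts $(a)$.

$(c)$ The function $G_\theta$ is the unique solution of $G'=\rho_1(G,\theta)$ with $G(0)=u_*$. So $\rho_1(\cdot,\theta)$ determines $G_\theta$, and hence $\theta$. By \eqref{eq:flow},
\begin{equation}\label{eq:d1}
\partial_\theta\log\rho_1(u,\theta)=\tfrac12\big(\ell_\theta''(x_\theta(u))-\ell_\theta''(x_\theta(u_*))\big).
\end{equation}
This vanishes for all $u$ only if $f_\theta$ is Gaussian.

$(d)$ We use a maximum principle argument in the manner of \citet{emn}. The function $w(x,\theta)=\ell_\theta'''(x)$ solves
\[
\partial_\theta w=\tfrac12w''+\ell_\theta'w'+3\ell_\theta''w,\qquad w(0,\theta)=0 .
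\]
Its initial value is $w(x,0)=-2f'(x)$, which is positive for $x>0$. Each ratio $f^{(j)}/f$ is bounded, and convolution preserves these bounds. So $w$ and the coefficients are bounded.

Consider a bounded solution of such an equation on $x\geq0$, with zero boundary values and positive initial values. It is positive for $x>0$, and its $x$-derivative at $x=0$ is positive for $\theta>0$. These are the weak and strong maximum principles and the boundary point lemma \citep[Chapter 3]{pw}. Therefore $\ell_\theta''$ is even and strictly increasing in $\vert x\vert$, $\ell'''_\theta$ vanishes only at $0$, and $\ell_\theta^{(4)}(0)>0$.

The first claim follows from \eqref{eq:d1}. Formula \eqref{eq:rec} gives $\partial_\theta\rho_2=\ell_\theta'''(x_\theta(u_*))/(2q)$, which proves the second. If $u_*=1/2$, then $\rho_2=\rho_4=0$, and \eqref{eq:rec} gives $\partial_\theta\rho_3=\ell_\theta^{(4)}(0)/(2q^2)$.
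\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Put $\tilde u=F_Y(\hat y_u)$. Since $F_Y$ takes the value $u$, we have $\vert\tilde u-u\vert\leq2\Vert\hat F_Y-F_Y\Vert_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[(\tilde u-u)^2]\leq C/n$. The map $u'\mapsto F_\theta^{(j)}(x_\theta(u'))$, extended by $0$ at the endpoints, is bounded on $[0,1]$ and Lipschitz near $u$, uniformly in $\theta\in\Theta$. Replacing $(u,u_*)$ by $(\tilde u,\tilde u_*)$ thus changes $M_j(u)$ by $O(n^{-1/2})$ in $L^2$.

Now condition on the first block. The vectors $\hat A_l$ are independent, with mean $q_\theta(\tilde u_*)A$, and
\[
\V(\hat A_l^\top A)\leq\frac Cn,\qquad\E[\hat A_l^\top\Gamma\hat A_l]\leq C\Big(1+\frac{\tr\Gamma^2}n\Big).
\]
Given these vectors, \eqref{eq:wick} shows that $\hat M_j(u)$ has mean $F_\theta^{(j)}(x_\theta(\tilde u))\prod_{l\leq j}\hat A_l^\top A$. This product has the required expectation and variance $O(1/n)$. By H\"older's inequality, the conditional variance of $\hat M_j(u)$ is at most $Cn^{-1}\prod_{l\leq j}\hat A_l^\top\Gamma\hat A_l$. Taking expectations proves the first bound.

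Let $\Delta=\max_{u,j}\vert\hat M_j(u)-M_j(u)\vert$. The numbers $M_j(u)$ are bounded, and $M_1(u_*)\geq c$. If $\Delta\leq M_1(u_*)/2$, the ratios in \eqref{eq:est} are within $C\Delta$ of the shape coefficients, and separation gives $\vert\hat\theta-\theta\vert\leq C\Delta$. Otherwise $\vert\hat\theta-\theta\vert\leq\theta_+\leq C\Delta$. The case $n'=0$ is absorbed in the constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
There are six steps. All constants are uniform in $t$. We drop $t$ from the notation, and it is enough to argue for almost every $t$.

\paragraph{Step 1: The latent model}
Let $\gamma_K$ be the standard Gaussian measure on $\R^K$, and put $W=B^\top\X$. Then $W\sim N(0,\Lambda)$, $Z=s\,e_1^\top\Lambda^{-1}W$ and $\Cov(W,Z)=se_1$. Let $a(w,y)$ be the density of $(W,Y)$ with respect to $\gamma_K\otimes\mu$. We have $\int a(w,y)\,\gamma_K(dw)=1$. Given $B$, an observation has density $a(B^\top x,y)$ with respect to $\gamma_p\otimes\mu$.

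For a continuous response,
\[
a(w,y)=\frac{e^{-w^\top(\Lambda^{-1}-I_K)w/2}}{\sqrt{\det\Lambda}}\cdot\frac{f\big(x_\theta(y)-s\,e_1^\top\Lambda^{-1}w\big)}{q_\theta(y)} .
\]
For finite $\cU$, $a$ is the average of this expression over a slice. In both cases $a$ is positive and $C^1$ in $(t,w)$. Define the scores
\[
\psi_0=\partial_t\log a,\qquad\psi_i=\partial_{w_i}\log a\quad(1\leq i\leq K).
\]

The scores have bounded moments of every order. For a continuous response, \eqref{eq:flow} expresses them as polynomials in $W$, $f'(\varepsilon)/f(\varepsilon)$, $\ell_\theta'(S)$ and $\ell''_\theta(S)$. These have all moments, by Assumption~\ref{ass:noise} and \eqref{eq:tweedie}. For finite $\cU$, the scores are conditional expectations of the continuous ones.

We also have
\begin{equation}\label{eq:quarter}
\E[a(W,Y)^{1/4}]\leq C .
\end{equation}
Indeed, the first factor of $a$ is bounded, and for finite $\cU$ so is the second. For a continuous response, the second factor is $\pi(Z\vert S)/\pi(Z)$, the ratio of the conditional and marginal densities of $Z$. Now
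\[
\sup_z\pi(z\vert S)\leq\int\vert\partial_z\pi(z\vert S)\vert\,dz\leq\E\Big[\Big\vert\frac{f'(\varepsilon)}{f(\varepsilon)}\Big\vert+\frac{\vert Z\vert}\theta\ \Big\vert\ S\Big],
\]
and $\E[\pi(Z)^{-1/2}]\leq C$. The Cauchy--Schwarz inequality gives \eqref{eq:quarter}.

Give the coordinate $w_i$ the weight $i$, and write $[\alpha]=\sum_ii\alpha_i$ for a multi-index $\alpha$. Let $H_\alpha$ be the monic Hermite polynomials. Say that a function $g(w,y)$ has \emph{depth} $r$ if
\[
\E[g(W,Y)H_\alpha(W)\vert Y]=0\qquad\text{whenever }[\alpha]<r .
\]
Equivalently, this holds with $H_\alpha$ replaced by any polynomial of weighted degree less than $r$. We claim that
\begin{equation}\label{eq:depth}
\psi_0\text{ has depth }L,\qquad\psi_i\text{ and }w_i\text{ have depth }i-1,\qquad w_l\psi_i\text{ has depth }i-1-l .
\end{equation}

Put $\zeta_\alpha=\E[H_\alpha(W)\vert Y]$. As in \eqref{eq:tilt}, for $u\in\cU$ and $\xi\in\R^K$,
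\[
\sum_\alpha\frac{\xi^\alpha}{\alpha!}\E[\ind\{Y\leq u\}\zeta_\alpha]=e^{\xi^\top(\Lambda-I_K)\xi/2}\,F_\theta\big(x_\theta(u)-s\xi_1\big).
\]
For $u=1$ the same formula holds without the last factor. These identities determine the $\zeta_\alpha$.

By hypothesis, the coefficients with $[\alpha]<L$ do not depend on $t$. Since $\partial_t\zeta_\alpha=\E[\psi_0H_\alpha(W)\vert Y]$, the score $\psi_0$ has depth $L$.

Since $\Lambda$ is tridiagonal, every monomial on the right is a product of factors $\xi_1$ and $\xi_i\xi_l$ with $\vert i-l\vert\leq1$. A monomial containing $\xi_i$ thus has weight at least $2i-1$. So $\zeta_{\alpha+e_i}=0$ if $[\alpha]<i-1$. Gaussian integration by parts gives $\E[\psi_iH_\alpha(W)\vert Y]=\zeta_{\alpha+e_i}$. For these $\alpha$ we also have $\alpha_i=0$, so $w_iH_\alpha=H_{\alpha+e_i}$. Finally, multiplication by $w_l$ raises the weighted degree by $l$. This proves \eqref{eq:depth}.

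\paragraph{Step 2: Reduction to one observation}
Draw $2n$ observations with the same $B$. Let $D_N$ denote the first $N$ of them, and set
\[
W_k=B^\top\X_k,\qquad\Psi_k=\E[\psi_0(W_k,Y_k)\vert D_{2n}].
\]
The score of $\bar P_t$ is $\E[\sum_{k\leq n}\psi_0(W_k,Y_k)\vert D_n]$. Since $\psi_0$ is centered given $B$, we have $\E[\Psi_{n+k}\vert D_n]=0$. The score therefore equals
\[
\E\Big[\sum_{k\leq n}(\Psi_k-\Psi_{n+k})\ \Big\vert\ D_n\Big].
\]
Exchanging observations $k$ and $n+k$ preserves the law. It changes the sign of the $k$th difference and fixes the others. So the differences are orthogonal, and the score has second moment at most $4n\E[\Psi_1^2]$. Integrating along the path,
\[
\TV(\bar P_t,\bar P_0)\leq\int_0^t\sqrt{n\E[\Psi_1^2]}\,dt' .
\]

It remains to prove that
\begin{equation}\label{eq:goal}
\E[\Psi_1^2]\leq C\min(1,\delta)^L .
\end{equation}
If $\delta$ exceeds a positive constant, this is Jensen's inequality. We may therefore assume that $\delta<1$ and $2Kn+K\leq p/2$.

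\paragraph{Step 3: A first bound on the overlaps}
Fix $0\leq N\leq2n$ and write $D=D_N$. Given $D$, let $B'$ be an independent draw from the conditional law of $B$. Then $(B',D)$ has the law of $(B,D)$. Write $\E_N$ for expectation in this construction. Let $b_i$ and $b_i'$ be the columns, and put
\[
R=B^\top B',\qquad W_1'=B'^\top\X_1,\qquad\Pi=I_p-BB^\top .
\]

Under the uniform law, given the other columns, $b_i$ is uniform on a sphere of dimension $p-K$. On that sphere, $R_{ii}=b_i^\top b_i'$ has gradient $\Pi b_i'$ and Laplacian $-(p-K)R_{ii}$. For fixed $(B',D)$, apply Green's formula to $R_{ii}$ and $R_{ii}^{2m-1}\prod_{k\leq N}a(B^\top\X_k,Y_k)$. Averaging gives, for every integer $m\geq1$,
\begin{multline}\label{eq:stein}
(p-K)\,\E_N[R_{ii}^{2m}]=(2m-1)\,\E_N\big[R_{ii}^{2m-2}\vert\Pi b_i'\vert^2\big]\\
+N\,\E_N\Big[R_{ii}^{2m-1}\psi_i(W_1,Y_1)\Big(W_{1i}'-\sum_lR_{li}W_{1l}\Big)\Big].
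\end{multline}
By H\"older's inequality, the $L^{2m}$ norm $z=\Vert R_{ii}\Vert_{2m}$ satisfies $(p-K)z^2\leq2m+C_mNz$. Hence $z\leq C_m(p^{-1/2}+n/p)\leq C_m\delta$.

Conditional independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:offdiag}
\E_N[R_{il}^{2m}]=\E\big\langle\E[b_i^{\otimes2m}\vert D],\E[b_l^{\otimes2m}\vert D]\big\rangle\leq\big(\E_N[R_{ii}^{2m}]\,\E_N[R_{ll}^{2m}]\big)^{1/2}.
\end{equation}
Therefore, for every $m$ and every $N\leq2n$,
\begin{equation}\label{eq:apriori}
\E_N\Vert R\Vert^m\leq C_m\delta^m .
\end{equation}

\paragraph{Step 4: The predictive density is rarely small}
Let $N\geq1$. Write $\E^-$ for integration over the conditional law of $B$ given observations $2,\dots,N$. The conditional density of the first observation is $\bar a(x,y)=\E^-[a(B^\top x,y)]$. We show that, for every $m$,
\begin{equation}\label{eq:denom}
\P\big(\bar a(\X_1,Y_1)<1/2\big)\leq C_m\delta^m .
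\end{equation}

With $\psi=(\psi_1,\dots,\psi_K)^\top$, we have $\nabla_x\log\bar a(\X_1,Y_1)=\E[B\psi(W_1,Y_1)\vert D]$. Its squared norm is
\[
\E\big[\psi(W_1,Y_1)^\top R\,\psi(W_1',Y_1)\ \big\vert\ D\big].
\]
By Jensen's and H\"older's inequalities and \eqref{eq:apriori}, $\E\vert\nabla_x\log\bar a(\X_1,Y_1)\vert^{2m}\leq C_m\delta^m$.

We use the Gaussian Poincar\'e inequality in $L^{2m}(\gamma_p)$. It states that $\Vert h-\int h\,d\gamma_p\Vert_{2m}\leq C_m\Vert\nabla h\Vert_{2m}$, with $C_m$ independent of $p$ \citep{pisier}. Apply it to $h=\bar a(\cdot,y)^{1/(2m)}$. Since $h\geq0$ and $\Vert h\Vert_{2m}=1$, we have $\Vert h-1\Vert_{2m}\leq2\Vert h-\int h\,d\gamma_p\Vert_{2m}$. Markov's inequality yields
\[
\gamma_p\{\bar a(\cdot,y)<1/2\}\leq C_m\Vert h-1\Vert_{2m}^{2m}\leq C_m\int\vert\nabla_x\log\bar a\vert^{2m}\,\bar a\,d\gamma_p .
\]
The density $\bar a$ is less than one on the set on the left. Integrating over $y$ and the other observations gives \eqref{eq:denom}.

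\paragraph{Step 5: Removing one observation}
For integers $r$ and $m\geq1$, define
\[
Q_{r,m}(R)=\sum_{0\leq j<m}\ \sum\vert R_{i_1l_1}\cdots R_{i_jl_j}\vert ,
\]
where the inner sum runs over the indices with $i_1+\dots+i_j\geq r$ and $l_1+\dots+l_j\geq r$. Let $g$ have depth $r$ and $\E[g^4]\leq C$. Let $U(B)$ take values in the unit ball of a Euclidean space. We show that
\begin{multline}\label{eq:cavity}
\E\big\vert\E[U(B)g(W_1,Y_1)\vert D]\big\vert^2\\
\leq C_m\E_{N-1}\big[\vert\langle U(B),U(B')\rangle\vert\,Q_{r,m}(R)\big]+C_m\delta^m .
\end{multline}

Put $M=\delta^{-48m}$ and $\tilde g=g\,\ind\{a\leq M,\ \vert g\vert\leq M\}$. By \eqref{eq:quarter}, the discarded event has probability at most $CM^{-1/4}$. H\"older's inequality gives $\Vert g-\tilde g\Vert_3\leq C\delta^m$. It thus suffices to bound the left side with $\tilde g$ in place of $g$.

By \eqref{eq:denom} with $2m$ and the Cauchy--Schwarz inequality, the event $\{\bar a(\X_1,Y_1)<1/2\}$ contributes $O(\delta^m)$. By Bayes' formula, the conditional expectation is $\E^-[U(B)(\tilde ga)(B^\top\X_1,Y_1)]/\bar a(\X_1,Y_1)$. So the complementary event contributes at most
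\[
2\,\E\int\big\vert\E^-[U(B)(\tilde ga)(B^\top x,y)]\big\vert^2\,d\gamma_p\,d\mu=2\,\E_{N-1}\big[\langle U(B),U(B')\rangle\,\mathcal K(R)\big],
\]
where
\[
\mathcal K(R)=\int(\tilde ga)(B^\top x,y)\,(\tilde ga)(B'^\top x,y)\,d\gamma_p\,d\mu .
\]
We have $\vert\mathcal K\vert\leq M^4$. By \eqref{eq:apriori} with $193m$, the event $\{\Vert R\Vert>1/32\}$ contributes $O(\delta^m)$.

Suppose that $\Vert R\Vert\leq1/32$. Under $\gamma_p$, the pair $(B^\top x,B'^\top x)$ is Gaussian with cross-covariance $R$. Let $\mathcal M_R$ be its density with respect to $\gamma_K\otimes\gamma_K$. The explicit Gaussian formula shows that the derivatives of order $m$ of $\mathcal M_R(w,w')$ in $R$ are at most $C_me^{(\vert w\vert^2+\vert w'\vert^2)/16}$. Its Taylor expansion at $R=0$ is Mehler's formula:
\begin{multline*}
\mathcal M_R(w,w')=\sum_{j<m}\frac1{j!}\sum R_{i_1l_1}\cdots R_{i_jl_j}\,H_{e_{i_1}+\dots+e_{i_j}}(w)\,H_{e_{l_1}+\dots+e_{l_j}}(w')\\
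+O\big(\Vert R\Vert^me^{(\vert w\vert^2+\vert w'\vert^2)/16}\big).
\end{multline*}
The remainder contributes at most $C_m\Vert R\Vert^m\,\E[g^2e^{\vert W\vert^2/8}]\leq C_m\Vert R\Vert^m$ to $\mathcal K(R)$, since $\Vert\Lambda\Vert\leq1$. Its expectation is $O(\delta^m)$.

In the remaining terms, each monomial in $R$ is multiplied by a number $\E[c_\alpha c_{\alpha'}]$, where $c_\alpha=\E[\tilde gH_\alpha(W)\vert Y]$. We always have $\Vert c_\alpha\Vert_2\leq C_m$. If $[\alpha]<r$, the depth condition gives $\Vert c_\alpha\Vert_2\leq C_m\Vert g-\tilde g\Vert_3\leq C_m\delta^m$. This proves \eqref{eq:cavity}.

\paragraph{Step 6: Each further coordinate gains a factor $\delta$}
We prove by induction on $r=1,\dots,K$ that, for all $m$ and all $N\leq2n$,
\begin{equation}\label{eq:graded}
\Vert R_{il}\Vert_m\leq C_m\,\delta^{(i\wedge r+l\wedge r)/2}.
\end{equation}
The case $r=1$ is \eqref{eq:apriori}. Assume \eqref{eq:graded} for some $r<K$. By \eqref{eq:offdiag}, it suffices to show that
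\[
z=\max_{N\leq2n}\Vert R_{ii}\Vert_{2m}\leq C_m\delta^{r+1}\qquad\text{for }i\geq r+1 .
\]
Put $m'=2m(r+1)$. H\"older's inequality and the induction hypothesis give
\[
\Vert Q_{r,m'}(R)\Vert_{2m}\leq C_m\delta^r,\qquad\Vert R_{ll}\,Q_{r-l,m'}(R)\Vert_{2m}\leq C_m\delta^{l\wedge r+(r-l)_+}=C_m\delta^r .
\]

Let $U=b_i^{\otimes(2m-1)}$, and write $\psi_i$ for $\psi_i(W_1,Y_1)$. By \eqref{eq:depth}, both $\psi_i$ and $w_i$ have depth $r$. Hence \eqref{eq:cavity} gives
\begin{align*}
\big\vert\E_N[R_{ii}^{2m-1}\psi_iW_{1i}']\big\vert&=\big\vert\E\big\langle\E[U\psi_i\vert D],\E[UW_{1i}\vert D]\big\rangle\big\vert\\
&\leq C_m(z^{2m-1}\delta^r+\delta^{m'}).
\end{align*}
The function $w_l\psi_i$ has depth $r-l$. Using $\vert\langle v,v'\rangle\vert\leq\vert v\vert^2+\vert v'\vert^2$ and \eqref{eq:cavity},
\begin{align*}
\big\vert\E_N[R_{ii}^{2m-1}R_{li}W_{1l}\psi_i]\big\vert&=\big\vert\E\big\langle\E[(U\otimes b_l)W_{1l}\psi_i\vert D],\E[b_i^{\otimes2m}\vert D]\big\rangle\big\vert\\
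&\leq C_m(z^{2m-1}\delta^r+\delta^{m'})+z^{2m}.
\end{align*}
Insert both bounds in \eqref{eq:stein} and maximize over $N$. Since $2Kn+K\leq p/2$ and $n/p\leq\delta$, we get
\[
z^{2m}\leq C_m\big(p^{-1}z^{2m-2}+\delta^{r+1}z^{2m-1}+\delta^{2m(r+1)}\big).
\]
Thus $z\leq C_m(p^{-1/2}+\delta^{r+1})$. We have $p^{-1/2}\leq\delta^{(L+1)/2}\leq\delta^K\leq\delta^{r+1}$, which completes the induction.

With $r=K$, \eqref{eq:graded} reads $\Vert R_{il}\Vert_m\leq C_m\delta^{(i+l)/2}$. Hence $\E_{2n-1}[Q_{L,L}(R)]\leq C\delta^L$. Apply \eqref{eq:cavity} with $N=2n$, $U=1$, $g=\psi_0$ and $r=m=L$. This proves \eqref{eq:goal} and the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barbier et al.(2019)]{barbier}
Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA}, 116:5451--5460.

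\bibitem[Chen et al.(2024)]{clm}
Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\bibitem[Dicker(2014)]{dicker}
Dicker, L.~H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101:269--284.

\bibitem[Ellis et al.(1976)]{emn}
Ellis, R.~S., Monroe, J.~L., and Newman, C.~M. (1976). The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Comm. Math. Phys.}, 46:167--182.

\bibitem[Golub and Meurant(2010)]{gm}
Golub, G.~H. and Meurant, G. (2010). \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press.

\bibitem[Guo et al.(2011)]{guo}
Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 57:2371--2385.

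\bibitem[Kong and Valiant(2018)]{kv}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem[K\"uchenhoff(1995)]{kuch}
K\"uchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. \emph{Statist. Papers}, 36:41--47.

\bibitem[Li(1991)]{li}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86:316--327.

\bibitem[Lin et al.(2018)]{lin}
Lin, Q., Zhao, Z., and Liu, J.~S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.}, 46:580--610.

\bibitem[Loubes et al.(2013)]{lms}
Loubes, J.-M., Marteau, C., and Sol\'is, M. (2013). Rates of convergence in conditional covariance matrix with nonparametric entries estimation. arXiv:1310.8244.

\bibitem[Pisier(1986)]{pisier}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer.

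\bibitem[Protter and Weinberger(1967)]{pw}
Protter, M.~H. and Weinberger, H.~F. (1967). \emph{Maximum Principles in Differential Equations}. Prentice-Hall.

\bibitem[Reiers{\o}l(1950)]{reiersol}
Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389.

\bibitem[Sawaya et al.(2023)]{saw23}
Sawaya, K., Uematsu, Y., and Imaizumi, M. (2023). Moment-based adjustments of statistical inference in high-dimensional generalized linear models. arXiv preprint.

\bibitem[Sawaya et al.(2024)]{saw24}
Sawaya, K., Uematsu, Y., and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

\bibitem[Soloff et al.(2024)]{sbw}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.}, 25.

\bibitem[Sur and Cand\`es(2019)]{sur}
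Sur, P. and Cand\`es, E.~J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA}, 116:14516--14525.

\bibitem[Talagrand(2011)]{tal}
Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.

\bibitem[Verzelen and Gassiat(2018)]{vg}
Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24:3683--3710.

\bibitem[Zhu and Fang(1996)]{zhu}
Zhu, L.-X. and Fang, K.-T. (1996). Asymptotics for kernel estimate of sliced inverse regression. \emph{Ann. Statist.}, 24:1053--1068.

\end{thebibliography}

\end{document}
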